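# RouteSpread from Training Accuracy to Minimax Extrapolation on Undeclared Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-tower models are often asked to score combinations of inputs that never occurred together in training. Simchowitz, Gupta, and Zhang (2023) formalized this task as bilinear combinatorial extrapolation and proved consistency under polynomial spectral decay. The optimal rate was left undetermined. We determine it for a learner who knows the training input law but is not told the test marginals.

Suppose the training risk is $\varepsilon^2$ and the spectrum decays as $k^{-(1+\gamma)}$. The minimax test risk is then of order $(\varepsilon^2)^{1-1/(5+6\gamma)}$. With only a trace bound, the exponent is $4/5$. At rank $r$ and small $\varepsilon$, the risk is of order $r^{1/3}\varepsilon^2$. Rules that consult only the trained predictor and the anchor laws have the smaller optimal exponent $1-1/(3+4\gamma)$.

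The upper bound comes from a convex program that limits how strongly all predictions can depend on one anchor error. The lower bound hides one coordinate shared by every nonzero test input. A sampled version of the program runs in polynomial time.

## 1 Introduction

A two-tower model scores a row $x$ and a column $y$ by $h(x,y)=\langle f(x),g(y)\rangle$. Training may pair new rows only with familiar *anchor* columns, and new columns only with anchor rows. Deployment then pairs new rows with new columns. Each such prediction must be routed through the anchors.

Simchowitz, Gupta, and Zhang (2023), abbreviated SGZ, gave conditions under which this is possible without exact low rank. Their learner receives labeled training data and unlabeled anchor samples. It is not told which rows and columns will be tested. How much test accuracy can a given training accuracy guarantee in this model?

Our answer has a parallel in CertBind (Cao et al. 2026). That work measures overlapping routes by the failures they share, since many routes through one faulty edge protect no better than one. Here each row is routed through a combination of anchor rows. One error in the anchor block affects every route that uses it, and an undeclared test population can concentrate on exactly those routes. The operator norm of the routing map measures this shared incidence.

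Our estimator, RouteSpread, also resembles CertBind in its order of operations. It keeps the direct prediction on well-supported directions and sends only the remaining directions to recovery.

There are three contributions.

1. **An optimal extrapolation rule.** One predictor, computed without knowledge of the target, attains the minimax rate on all admissible targets at once.
2. **A matching impossibility result.** Test risk cannot be bounded by a constant times training risk unless the rank is bounded. The lower bound also holds for arbitrary learners with $n$ labels and a known hypothesis class of polynomial size.
3. **The exact limit of anchor-only prediction.** Spectral truncation is optimal among rules that use only the trained predictor and the anchor laws. It is suboptimal once training inputs can also be used.

| Spectral envelope $\lambda_k$ | Anchor-only rules | Design-aware rules |
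|---|---|---|
| $1/(2k)$ (trace bound only) | $(\varepsilon^2)^{2/3}$ | $(\varepsilon^2)^{4/5}$ |
| $k^{-(1+\gamma)}/2$ | $(\varepsilon^2)^{1-1/(3+4\gamma)}$ | $(\varepsilon^2)^{1-1/(5+6\gamma)}$ |
| $2^{-k}$ | $\varepsilon^2\log^{1/2}(1/\varepsilon)$ | $\varepsilon^2\log^{1/3}(1/\varepsilon)$ |
| $\mathbf 1\{k\le r\}/(2k)$ | $\varepsilon^2\min\{r^{1/2},\varepsilon^{-2/3}\}$ | $\varepsilon^2\min\{r^{1/3},\varepsilon^{-2/5}\}$ |

*Table 1. Minimax test risk at training risk $\varepsilon^2$. Every entry is tight up to constants.*

## 2 Related Work

**Combinatorial extrapolation.** Netanyahu et al. (2023) analyze low-rank bilinear extrapolation, and Jung et al. (2026) apply that analysis to imitation learning. The closest work is SGZ. They recover the two factors by double-stage empirical risk minimization and prove consistency for every $\gamma>0$. To our knowledge, no optimal exponent or minimax lower bound has been published for their model. We supply both and include the endpoint $\gamma=0$.

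**Structured matrix completion.** Our direct predictor is the truncated pseudoskeleton of Goreinov, Tyrtyshnikov, and Zamarashkin (1997). Cai, Cai, and Zhang (2016) use a related truncation to complete a specified block of an approximately low-rank matrix. Zheng and Tang (2024) and Zheng, De, and Kunisky (2026) integrate overlapping observed blocks. Chen, Xi, and Yu (2024) treat additive and rank-one matrices under arbitrary sampling. In our setting the rank may be infinite, and the extrapolation condition holds only on an unknown part of the training population.

**Borrowed techniques.** The route bound in Section 4 resembles error decompositions for synthetic controls (Arkhangelsky et al. 2021). Serving every well-behaved subpopulation with one convex program is an idea from Charikar, Steinhardt, and Valiant (2017). The lower bound combines polynomial set systems (Nisan and Wigderson 1994) with Le Cam's method (Tsybakov 2009).

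## 3 Setting, Access Model, and Risk Semantics

Inputs lie in standard Borel spaces $\mathcal X$ and $\mathcal Y$. The *design* $D$ is the law of a training input $(x,y)$. Labels lie in $[-1,1]$ and have conditional mean $h=\langle f,g\rangle$, where $|h|\le1$ and $f,g$ take values in a separable Hilbert space. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

Fix $\kappa\ge6$. The constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\kappa$. The anchor laws $P_1,Q_1$ satisfy $P_1\otimes Q_1\le\kappa D$ and two further conditions.

- **(A1) Balanced spectrum.** $\mathbb E_{P_1}f\otimes f=\mathbb E_{Q_1}g\otimes g=\Sigma$ is trace class, with decreasing eigenvalues $\sigma_k\le\lambda_k$.
- **(A2) Training approximation.** Let $f_j,g_j$ be the coordinates along the eigenvectors with $\sigma_j>0$, and let $h_k=\sum_{j\le k}f_jg_j$. Then $\|h-h_k\|_D^2\le\kappa\sum_{j>k}\sigma_j^2$ for all $k\ge0$.

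A pair of laws $(P,Q)$ is an *admissible target* if the following hold.

- **(A3) Coverage.** $P\otimes Q_1\le\kappa D$ and $P_1\otimes Q\le\kappa D$.
- **(A4) Change of covariance.** $\mathbb E_Pf\otimes f\preceq\kappa\Sigma$ and $\mathbb E_Qg\otimes g\preceq\kappa\Sigma$.

These are Assumptions 2.1–2.6 of SGZ with a common constant and a general envelope. The case $k=0$ of (A2) is automatic if $\kappa\ge\sigma_1^{-2}$. The test law of SGZ is dominated by a multiple of the sum of four admissible products, so it suffices to treat products.

We assume $\lambda_1\le1/2$ and that $k\lambda_k$ is nonincreasing. After rescaling $h$, such envelopes cover polynomial decay, exponential decay, and a bare trace bound.

**Access.** A rule receives a predictor $\hat h$ with values in $[-1,1]$ and $\|\hat h-h\|_D\le\varepsilon$, where $0<\varepsilon\le\lambda_1$. The predictor need not be bilinear. An *anchor-only* rule also knows $P_1$, $Q_1$, $\varepsilon$, and the envelope. A *design-aware* rule additionally knows $D$. Neither knows the target.

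The risk of the output $\tilde h$ is the supremum of $\mathbb E\|\tilde h-h\|_{P\otimes Q}^2$ over instances, predictors $\hat h$, and admissible targets. Section 7 replaces known laws by samples.

**Critical scale.** For $m\in\{2,3\}$ define
$$
s_m(\varepsilon)=\max\{s\in\mathbb N:\ \sqrt s\,\lambda_{s^m}\ge\varepsilon\}. \tag{1}
$$
The quantity $\sqrt s\,\lambda_{s^m}$ is nonincreasing in $s$ and tends to zero. Anchor-only rules will use $m=2$, and design-aware rules will use $m=3$. The upper bounds take
$$
s=s_m+1,\qquad d=s^m,\qquad \tau=\varepsilon/\sqrt s .
$$
Then $\lambda_d<\tau$, and $\sigma_j\le d\tau/j$ for $j\ge d$. Therefore
$$
\sum_{j>d}\sigma_j^2\le d\tau^2,\qquad \sum_j\min(\sigma_j,\tau)^2\le2d\tau^2. \tag{2}
$$

**Lemma 1 (Covered row law).** *There is a law $\mu$ on $\mathcal X$, determined by $D$ and $Q_1$, such that $\mu\otimes Q_1\le\kappa D$ and $P\le\kappa\mu$ for every admissible target. If the training row marginal satisfies $D_{\mathcal X}\otimes Q_1\le\kappa D$, one may take $\mu=D_{\mathcal X}$.*

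*Proof.* Consider all measures $\nu$ with $\nu\otimes Q_1\le D$. Their densities with respect to $D_{\mathcal X}$ are at most one. The family is closed under pairwise maxima and increasing limits, so it has a largest member $\nu_*$. It contains $P_1/\kappa$ and every admissible $P/\kappa$. Thus the mass of $\nu_*$ lies in $[1/\kappa,1]$, and normalizing $\nu_*$ gives $\mu$. The last claim follows by taking marginals in (A3). ∎

**Operator notation.** Let $v[P,Q]:L^2(Q)\to L^2(P)$ be the integral operator with kernel $v$. An unmarked norm of an operator is its Hilbert–Schmidt norm, so $\|v[P,Q]\|=\|v\|_{P\otimes Q}$.

Douglas's lemma (1966) states that $T^*T\preceq cF^*F$ implies $T=UF$ with $\|U\|_{\rm op}\le\sqrt c$. Applying it to $v\mapsto(Fv,\delta v)$ gives, for $\delta\ge0$,
$$
T^*T\preceq c(F^*F+\delta^2I)\ \Longrightarrow\ T=UF+\Delta,\quad \|U\|_{\rm op}\le\sqrt c,\quad \|\Delta\|_{\rm op}\le\sqrt c\,\delta. \tag{3}
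$$

## 4 Anchor-Scale Direct Prediction

Fix an admissible target for the analysis. Let $p=dP/d\mu\le\kappa$, and let $S$ be multiplication by $\sqrt p$ on $L^2(\mu)$. Define
$$
A=\hat h[P_1,Q_1],\quad B=\hat h[P_1,Q],\quad C=\hat h[\mu,Q_1],\quad M=h[\mu,Q].
$$
A finite-rank *routing map* $U:L^2(P_1)\to L^2(\mu)$ gives the predictor
$$
\tilde h(x,y)=\bigl(U\hat h(\cdot,y)\bigr)(x).
$$
Its risk on the target is $\|S(UB-M)\|^2$.

Let $A_\tau^+$ invert the singular values of $A$ that exceed $\tau$ and discard the others. The projector $\Pi=I-A_\tau^+A$ selects the *flagged* directions, and $\|A\Pi\|_{\rm op}\le\tau$. The *direct route* is $U_0=CA_\tau^+$. Its prediction is $\langle\hat h(x,\cdot),A_\tau^+\hat h(\cdot,y)\rangle_{L^2(Q_1)}$, so it is anchor-only.

**Theorem 1 (Route bound and direct prediction).**

1. *There are operators with $\|U^\circ\|_{\rm op},\|V\|_{\rm op}\lesssim1$ and $\|E_i\|\lesssim\varepsilon$ such that*
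$$
SC=U^\circ A+E_1,\qquad B=AV+E_2,\qquad SM=SCV+E_3. \tag{4}
$$
2. *Whenever (4) holds, every routing map satisfies*
$$
\|S(UB-M)\|\lesssim\|S(C-UA)\|+\varepsilon\,(1+\|SU\|_{\rm op}). \tag{5}
$$
3. *Whenever (4) holds, $\|SU_0\|_{\rm op}\lesssim\sqrt s$ and*
$$
\|S(U_0B-M)\|^2\lesssim\varepsilon^2s+d\tau^2+\|\hat h-h_d\|^2_{P_1\otimes Q_1}. \tag{6}
$$
4. *With $m=2$, the direct route has risk $\lesssim\varepsilon^2s_2(\varepsilon)$.*

*Proof.* Define $F_1v=\langle f,v\rangle\in L^2(P_1)$ and $F_Pv=\sqrt p\,\langle f,v\rangle\in L^2(\mu)$. Define $G_1v=\langle g,v\rangle\in L^2(Q_1)$ and $G_Qv=\langle g,v\rangle\in L^2(Q)$. By (A4) and Douglas's lemma, $F_P=U^\circ F_1$ and $G_Q=V^*G_1$, with both operator norms at most $\sqrt\kappa$.

If $\hat h$ is replaced by $h$, the operators $A,B,SC,SM$ become
$$
F_1G_1^*,\qquad F_1G_Q^*,\qquad F_PG_1^*,\qquad F_PG_Q^*.
$$
These satisfy (4) with zero errors. By coverage, restoring $\hat h$ changes each of $A,B,SC$ by at most $\sqrt\kappa\,\varepsilon$. This proves part 1.

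Part 2 follows from the identity
$$
S(UB-M)=S(UA-C)V+SUE_2-E_3 .
$$

For part 3, $SU_0=U^\circ AA_\tau^++E_1A_\tau^+$ has operator norm $\lesssim1+\varepsilon/\tau\lesssim\sqrt s$. The residual is $S(C-U_0A)=U^\circ A\Pi+E_1\Pi$. Now $\|A\Pi\|^2$ is the sum of squares of the singular values of $A$ that are at most $\tau$. Those with index at most $d$ contribute at most $d\tau^2$. By the Eckart–Young theorem, the others contribute at most $\|A-h_d[P_1,Q_1]\|^2$. Substitution in (5) gives (6).

By (2), the last term of (6) is $\lesssim\varepsilon^2+d\tau^2$. For $m=2$ we have $d\tau^2=\varepsilon^2s$, which proves part 4. ∎

**Design consequence.** Bound (5) charges a routing map for its residual and for its operator norm. The second charge is the largest effect that a single error direction can have on all target rows together. Both charges involve the unknown $S$.

## 5 Route-Scale Recovery under a Shared-Incidence Budget

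Take $m=3$ and $\eta=\varepsilon^2s$. On the flagged directions, RouteSpread minimizes the convex function
$$
\Phi(W)=\|(C-WA)\Pi\|^2+\eta\|W\|_{\rm op}^2 \tag{7}
$$
over bounded $W:L^2(P_1)\to L^2(\mu)$. Let $\widehat W$ be a finite-rank operator with $\Phi(\widehat W)\le\inf\Phi+\eta$. One exists because $A$ is Hilbert–Schmidt. The final routing map is
$$
\widehat U=U_0+\widehat W(I-AA_\tau^+).
$$
Nothing in this construction depends on the target.

**Theorem 2 (Recovery on every admissible target).**

1. *There are operators $K,E,X$ with $\|E\|\lesssim\varepsilon$ and*
$$
C=K(A-E)+X, \tag{8}
$$
*for which $L:=\|X\|^2+\tau^2\|K\|^2\lesssim\varepsilon^2s^2$.*
2. *Whenever (4) holds, $\|S(C-\widehat WA)\Pi\|^2\lesssim\eta$.*
3. *Whenever (8) holds with $\|E\|\lesssim\varepsilon$, we have $\|\widehat W\|_{\rm op}^2\lesssim1+L/\eta$, whatever the size of $L$.*
4. *Under the hypotheses of parts 2 and 3,*
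$$
\|S(\widehat UB-M)\|^2\lesssim\varepsilon^2s+L/s. \tag{9}
$$

*In particular, RouteSpread has risk $\lesssim\varepsilon^2s_3(\varepsilon)$.*

*Proof of part 1.* Let $E=(\hat h-h)[P_1,Q_1]$. Let $K:L^2(P_1)\to L^2(\mu)$ have kernel
$$
K(x,x')=\sum_{\sigma_j>\tau}\frac{f_j(x)f_j(x')}{\sigma_j}.
$$
By (A1), $\int K(x,x')h(x',y)\,dP_1(x')=h_{>\tau}(x,y)$, where $h_{>\tau}=\sum_{\sigma_j>\tau}f_jg_j$. Thus (8) holds with $X=(\hat h-h_{>\tau})[\mu,Q_1]$.

Put $a_j=\sigma_j\mathbb E_\mu f_j^2$ and $b_j=\min(1,\tau^2/\sigma_j^2)$, with $b_0=0$. The coordinates are orthogonal under the anchor laws, so
$$
\|h-h_{>\tau}\|_{\mu\otimes Q_1}^2+\tau^2\|K\|^2=\sum_ja_jb_j .
$$
Lemma 1 and (A2) give
$$
\sum_{j>k}a_j=\|h-h_k\|^2_{\mu\otimes Q_1}\le\kappa^2\sum_{j>k}\sigma_j^2 .
$$
The sequence $b_j$ is nondecreasing. Summation by parts and (2) yield
$$
\sum_ja_jb_j=\sum_{k\ge0}(b_{k+1}-b_k)\sum_{j>k}a_j\le\kappa^2\sum_j\sigma_j^2b_j\le2\kappa^2d\tau^2 .
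$$
Finally, $d\tau^2=\varepsilon^2s^2$ and $\|\hat h-h\|_{\mu\otimes Q_1}^2\le\kappa\varepsilon^2$.

*Proof of part 2.* We compare $\widehat W$ with a map that reroutes the target rows through $U^\circ$. Let $\Theta=S^2/\kappa$, which multiplies by a function with values in $[0,1]$. Pointwise Cauchy–Schwarz gives
$$
\|(I-\Theta)^{1/2}u+\Theta^{1/2}v\|_\mu^2\le\|u\|_\mu^2+\|v\|_\mu^2 . \tag{10}
$$
Set $W'=(I-\Theta)\widehat W+\kappa^{-1}SU^\circ$ and $R=(C-\widehat WA)\Pi$. By (4),
$$
(C-W'A)\Pi=(I-\Theta)R+\kappa^{-1}SE_1\Pi .
$$
Since $\kappa^{-1}S=\kappa^{-1/2}\Theta^{1/2}$, inequality (10) implies
$$
\begin{aligned}
\|(C-W'A)\Pi\|^2&\le\|R\|^2-\kappa^{-1}\|SR\|^2+\kappa^{-1}\|E_1\|^2,\\
\|W'\|_{\rm op}^2&\le\|\widehat W\|_{\rm op}^2+\kappa^{-1}\|U^\circ\|_{\rm op}^2 .
\end{aligned}
$$
Insert these bounds in $\Phi(\widehat W)\le\Phi(W')+\eta$. The terms $\|R\|^2$ and $\eta\|\widehat W\|_{\rm op}^2$ cancel, leaving
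$$
\|SR\|^2\le\|E_1\|^2+\eta\|U^\circ\|_{\rm op}^2+\kappa\eta\lesssim\eta .
$$

*Proof of part 3.* Write $\omega=\|\widehat W\|_{\rm op}$ and $Z=\widehat WA\Pi$, so that $\|Z\|_{\rm op}\le\tau\omega$. Comparison with $W=0$ gives
$$
\eta\omega^2\le2\langle C\Pi,Z\rangle-\|Z\|^2+\eta .
$$
By (8), $C\Pi=Y-KE\Pi$, where $Y=(KA+X)\Pi$ satisfies $\|Y\|^2\le2L$. The two pieces obey
$$
2\langle Y,Z\rangle-\|Z\|^2\le2L,\qquad
|\langle KE\Pi,Z\rangle|\le\|K\|\,\|E\|\,\|Z\|_{\rm op}\lesssim\varepsilon\sqrt L\,\omega .
$$
The second bound holds because the trace norm of $KE$ is at most $\|K\|\|E\|$. Solving the quadratic inequality gives $\omega^2\lesssim1+L/\eta+\varepsilon^2L/\eta^2$. The claim follows from $\eta\ge\varepsilon^2$.

*Proof of part 4.* We have $C-\widehat UA=R$ and $\|S\widehat U\|_{\rm op}^2\lesssim s+\omega^2$. By (5), the risk is $\lesssim\eta+\varepsilon^2(s+L/\eta)$, which is (9). ∎

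**Design consequence.** Rerouting any one target raises the squared operator norm by only a constant. A near-minimizer therefore cannot leave a large residual on any admissible target. The program never has to identify or enumerate the targets.

## 6 Target-Scale Impossibility from One Shared Coordinate

**Theorem 3 (Lower bounds).**

1. *Every anchor-only rule has risk $\gtrsim\varepsilon^2s_2(\varepsilon)$.*
2. *Every design-aware rule has risk $\gtrsim\varepsilon^2s_3(\varepsilon)$.*
3. *Part 2 remains true if the rule also receives $n\le\varepsilon^{-2}$ labeled examples and a list of at most $\max\{2,s_3^2\}$ embedding pairs that contains the truth.*

*The instances in parts 2 and 3 satisfy $\|f\|,\|g\|\le1$ and $D_{\mathcal X}\otimes Q_1\le2D$.*

*Proof.* If $s_m=1$, take one row, one column, $h=\pm\varepsilon/2$, and $\hat h=0$. The two-point inequality used below then gives risk $\gtrsim\varepsilon^2$. Otherwise choose a power of two $q\ge2$ with $s_m/2<q\le s_m$. In this proof, set
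$$
d=q^m,\qquad \sigma=\varepsilon/\sqrt q,\qquad \rho^2=\sigma q^2 .
$$
By (1), $\sigma\le\lambda_d$, and hence $d\sigma\le1/2$.

**Anchors.** Work in $\mathbb R^d$. Identify $q^2$ of the coordinates, called *cells*, with the plane $\mathbb F_q^2$. Let $\sigma_u=\sigma$ on cells and $\sigma_u=\sigma/2$ on the other coordinates. Both anchor laws are uniform on $d$ points $u$, with embeddings $\sqrt{d\sigma_u}\,e_u$. Then $\Sigma=\operatorname{diag}(\sigma_u)$, so (A1) holds.

**Ordinary inputs.** An ordinary row is a vector $x\in\{0,\pm1\}^d$ whose support is a parabola $\{(t,t^2+\alpha t+\beta):t\in\mathbb F_q\}$. An ordinary column $y$ is such a vector whose support is a line $\{(t,\alpha t+\beta):t\in\mathbb F_q\}$. Let $\nu,\nu'$ be their laws under uniform coefficients and independent uniform signs.

Under either law, a given cell is in the support with probability $1/q$. Two given cells are both in the support with probability at most $1/q^2$. Each side also has a null input $o$ with embedding zero.

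**Hypotheses and targets.** The reference model $h^{(0)}$ embeds ordinary inputs as $\rho x$ and $\rho y$. For a cell $w$, the model $h^{(w)}$ sets coordinate $w$ of these embeddings to zero and leaves the anchors unchanged.

Scores involving an anchor are at most $d\sigma\le1/2$ in absolute value. A parabola meets a line in at most two cells, so all other scores are at most $2\rho^2\le1$ in absolute value.

The target for $h^{(w)}$ is
$$
P_w=\nu|_{\{x_w\ne0\}}+(1-1/q)\delta_o,\qquad Q_w=\nu'|_{\{y_w\ne0\}}+(1-1/q)\delta_o .
$$
Both target covariances are diagonal. Their entries vanish at $w$ and off the cells, and are at most $\rho^2/q^2=\sigma$ elsewhere. Thus (A4) holds with constant one.

**Designs.** Let
$$
D=\tfrac13\bigl(P_1\otimes Q_1+\pi\otimes Q_1+P_1\otimes\pi'\bigr).
$$
For $m=2$, take $(\pi,\pi')=(P_w,Q_w)$. For $m=3$, take $\pi=(\nu+\delta_o)/2$ and $\pi'=(\nu'+\delta_o)/2$, so that $D$ does not depend on $w$. In both cases (A3) holds with constant six.

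For $m=2$, (A2) follows from (A4) on each of the three blocks. For $m=3$ and $k\ge q^2$, the truncation error vanishes off the anchor block. For $m=3$ and $k<q^2$, the squared truncation error on each of $\nu\otimes Q_1$ and $P_1\otimes\nu'$ is at most $\sigma\cdot q\rho^2=\sigma^2q^3$. In that case
$$
\sum_{j>k}\sigma_j^2\ge(q^3-q^2)\sigma^2/4\ge\sigma^2q^3/8 .
$$
Hence (A2) holds with constant three. For $m=3$, every embedding has squared norm at most $\sigma q^3\le1/2$, and $D_{\mathcal X}=(2P_1+\pi)/3$ satisfies $D_{\mathcal X}\otimes Q_1\le2D$.

**Indistinguishability.** On each of $\nu\otimes Q_1$ and $P_1\otimes\nu'$, the squared norm of $h^{(w)}-h^{(0)}$ is $\sigma\rho^2/q=\varepsilon^2$. We may therefore give the rule $\hat h=h^{(0)}$ for every $w$. In parts 1 and 2, its input is then independent of $w$.

In part 3, use labels in $\{\pm1\}$. Two such labels with means $a,b\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(a-b)^2$. For $w\ne w'$ we have $\|h^{(w)}-h^{(w')}\|_D^2=2\varepsilon^2/3$. The two sample laws thus have divergence at most $8/9$. By Pinsker's inequality, their total variation distance is at most $2/3$.

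**Risk.** Call $(x,y)$ *ambiguous* if the supports meet in two cells $w,w'$ with $x_wy_w=1$ and $x_{w'}y_{w'}=-1$. A uniform monic quadratic has two distinct roots with probability $\binom q2/q^2\ge1/4$. An ambiguous pair therefore has probability at least $1/8$ under $\nu\otimes\nu'$.

At such a pair, $h^{(w)}(x,y)=-\rho^2$ and $h^{(w')}(x,y)=\rho^2$. Every real $t$ satisfies $(t+\rho^2)^2+(t-\rho^2)^2\ge2\rho^4$. The rule's input laws under $w$ and $w'$ share mass at least $1/3$. Its two expected squared errors at $(x,y)$ therefore sum to at least $2\rho^4/3$.

The pair has its full $\nu\otimes\nu'$ mass under both targets. Averaging over the $q^2$ cells gives
$$
\frac1{q^2}\sum_w\mathbb E_w\|\tilde h-h^{(w)}\|^2_{P_w\otimes Q_w}\ \ge\ \frac1{q^2}\cdot\frac18\cdot\frac{2\rho^4}3=\frac{\varepsilon^2q}{12}. \qquad∎
$$

In CertBind's terms, at least $q/2$ cells are needed to meet half of all row supports. A single cell meets every nonzero row support of the target. The faulty cell is therefore rare in training and shared by all informative test pairs.

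**Corollary 1 (Minimax rates).** *The minimax risk is $\asymp\varepsilon^2s_3(\varepsilon)$ for design-aware rules and $\asymp\varepsilon^2s_2(\varepsilon)$ for anchor-only rules.*

This combines Theorems 1–3. For $\lambda_k=k^{-(1+\gamma)}/2$, definition (1) gives $s_m\asymp\varepsilon^{-2/(2m(1+\gamma)-1)}$. The other rows of Table 1 follow by the same substitution. Whenever all $\lambda_k$ are positive, $s_3(\varepsilon)\to\infty$ as $\varepsilon\to0$.

## 7 Computation, Sampling, and Label Complexity

Draw $N_1=\lceil\varepsilon^{-6}\rceil$ unlabeled points from each anchor law. Draw $N-1$ rows from $\mu$, where $N\ge2\varepsilon^{-2}\log(1/\varepsilon)$. For a query $(x,y)$, proceed as follows.

1. Insert $x$ among the sampled rows at a uniformly random position.
2. Replace $P_1,Q_1,\mu$ by the uniform laws on the three lists, and compute $U_0$ or $\widehat U$.
3. Return the prediction at the inserted row and column $y$, clipped to $[-1,1]$.

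Problem (7) is now a semidefinite program of size polynomial in $N$ and $N_1$, solved to additive accuracy $\eta$. The direct prediction does not depend on the other rows, so it needs no samples from $\mu$.

**Theorem 4 (Sampled rules).** *Suppose every $h_k$ has a factorization with finite-dimensional embeddings of norm at most one, as in Assumption 3.1 of SGZ. Then the sampled direct route has risk $\lesssim\varepsilon^2s_2(\varepsilon)$, and sampled RouteSpread has risk $\lesssim\varepsilon^2s_3(\varepsilon)$.*

We use the following consequence of the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Suppose independent positive semidefinite matrices of dimension $\ell$ have operator norm at most $a$, and their expected sum has operator norm at most $b$. Then their sum has operator norm at most $e^2b$, except with probability at most $\ell\exp(-e^2b/a)$.

*Proof.* Fix a target. By (A2) and (A4), some $k\ge d$ has $h_k$ within $\varepsilon$ of $h$ in both $L^2(D)$ and $L^2(P\otimes Q)$. It suffices to bound the risk against $h_k$, so we build $M$ from $h_k$.

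Write $h_k=\langle\bar f,\bar g\rangle$ with norms at most one. Project $\bar f$ onto the span of the range of $\bar g$. Then project $\bar g$ onto the span of the range of the new $\bar f$. Both ranges now span the same space. Each function $\langle\bar f,v\rangle$ is a linear combination of functions $h_k(\cdot,y)$, and hence a linear functional of $f$. The same holds for $\bar g$ and $g$. Thus (A4) gives
$$
\mathbb E_P\bar f\otimes\bar f\preceq\kappa\bar\Sigma,\qquad \mathbb E_Q\bar g\otimes\bar g\preceq\kappa\bar\Gamma,
$$
where $\bar\Sigma,\bar\Gamma$ are the anchor covariances of $\bar f,\bar g$.

Change the law of the query row from $P$ to $\mu$, which introduces the weight $p(x)$. All $N$ rows are then independent draws from $\mu$, and the query position is uniform. Given these rows and the anchors, the weighted loss averaged over the position and over $y\sim Q$ is at most
$$
\min\{4\kappa,\ \|S(UB-M)\|^2\}.
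$$
Here all operators use the empirical laws, except that $Q$ is unchanged. Events of probability $O(\varepsilon^2)$ may therefore be discarded.

**Prediction errors.** Consider the mean of $(\hat h-h_k)^2$ over each of $P_1\otimes Q_1$, $P_1\otimes Q$, and $P\otimes Q_1$, with the anchor laws replaced by their samples. Each has expectation at most $4\kappa\varepsilon^2$ and variance $O(1/N_1)$. By Chebyshev's inequality, each is at most $5\kappa\varepsilon^2$ outside an event of probability $O(\varepsilon^2)$.

Next apply the Chernoff bound over the sampled rows, with $\ell=1$, $a=4\kappa/N$, and $b=5\kappa\varepsilon^2$. It follows that $A$, $B$, and $SC$ are all within $O(\varepsilon)$ of their versions built from $h_k$.

**Relations (4).** Define $F_1,F_P,G_1,G_Q$ as in Theorem 1, using $\bar f,\bar g$ and the empirical laws. Each has Hilbert–Schmidt norm at most $\sqrt\kappa$. Each empirical anchor covariance has mean squared Hilbert–Schmidt error at most $1/N_1$. Both errors are therefore at most $\varepsilon^2$ outside an event of probability $O(\varepsilon^2)$. In particular,
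$$
G_Q^*G_Q\preceq\kappa(G_1^*G_1+\varepsilon^2I).
$$
Condition on the anchors, and let $J$ project onto the span of the sampled anchor-column embeddings. On that space, of dimension at most $N_1$, put $\Omega=J\bar\Sigma J+\varepsilon^2I$. Apply the Chernoff bound to the matrices
$$
N^{-1}p(x_l)\,\bigl(\Omega^{-1/2}J\bar f(x_l)\bigr)^{\otimes2},\qquad l=1,\dots,N,
$$
with $a=\kappa/(N\varepsilon^2)$ and $b=\kappa$. Except with probability $N_1e^{-e^2N\varepsilon^2}=O(\varepsilon^2)$,
$$
(F_PJ)^*(F_PJ)\preceq e^2\kappa\bigl((F_1J)^*(F_1J)+2\varepsilon^2I\bigr).
$$
Now (3) gives $G_Q=V^*G_1+\Delta$ and $F_PJ=U^\circ F_1J+\Delta'$. The operator norms of $V,U^\circ$ are $O(1)$, and those of $\Delta,\Delta'$ are $O(\varepsilon)$. Since $JG_1^*=G_1^*$, the operators built from $h_k$ satisfy (4) with errors $\Delta'G_1^*$, $F_1\Delta^*$, and $F_P\Delta^*$. Each has Hilbert–Schmidt norm $O(\varepsilon)$. Adding the prediction errors proves (4) for the sampled operators.

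**Conclusion.** Taking expectations in (6) proves the claim for the direct route.

For RouteSpread, evaluate the kernel $K$ of Theorem 2 on the samples to obtain $\widehat K$. Let $A^\circ$ be the sampled anchor operator of $h_k$. Set $E=A-A^\circ$ and $\widehat X=C-\widehat KA^\circ$, so that (8) holds. Each entry of $\widehat KA^\circ$ is an average of $N_1$ independent terms with mean $h_{>\tau}$. Because $|h_k|\le1$,
$$
\mathbb E\|\widehat K\|^2=\|K\|^2,\qquad \mathbb E\|\widehat X\|^2\le\|X\|^2+\|K\|^2/N_1 .
$$
Definition (1) gives $s\le\varepsilon^{-4}$, so $1/N_1\le\tau^2$. The sampled value of $L$ thus has expectation $\lesssim\varepsilon^2s^2$. Bound (9) is linear in $L$, and taking expectations completes the proof. ∎

**Corollary 2 (Label complexity).** *Let $\lambda_k=k^{-(1+\gamma)}/2$ with $\gamma\ge0$. Assume the bounded factorizations of Theorem 4, and suppose $h$ belongs to a known finite class $\mathcal F$ of $[-1,1]$-valued functions. The learner receives $n\ge4$ labeled examples and polynomially many unlabeled anchor samples.*

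1. *If $D_{\mathcal X}\otimes Q_1\le\kappa D$, it can achieve risk $\lesssim\bigl(\log(n|\mathcal F|)/n\bigr)^{1-1/(5+6\gamma)}$.*
2. *Without that condition, it can achieve the same bound with exponent $1-1/(3+4\gamma)$.*
3. *Under the conditions of part 1, some class with $|\mathcal F|\le n$ forces every learner to have risk $\gtrsim n^{-1+1/(5+6\gamma)}$.*

*Proof.* Run least squares on half of the examples. Bernstein's inequality and a union bound give $\|\hat h-h\|_D^2\le\varepsilon^2:=c\log(n|\mathcal F|)/n$ with probability at least $1-1/n$, for a large absolute constant $c$. If $\varepsilon>1/2$, the upper bounds are trivial. Otherwise the remaining inputs supply enough rows from $\mu=D_{\mathcal X}$ for part 1, and part 2 needs no rows. Theorem 4 gives both parts. Part 3 is Theorem 3 with $\varepsilon=n^{-1/2}$. ∎

If $\mathcal F$ contains only a truncation $h_k$, as in SGZ, the same argument applies after adding $O(\sum_{j>k}\lambda_j^2)$ to $\varepsilon^2$.

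## 8 From Training Accuracy to Extrapolation

The loss over the training rate comes from singular values below the noise level, since $\tau=\varepsilon/\sqrt s<\varepsilon$. Inverting down to $\tau$ can amplify one shared error to risk $\varepsilon^4/\tau^2$. Discarding the remaining directions costs $d\tau^2$. Balancing these two costs gives the anchor-only rate.

Training rows reveal how the possible routes overlap. Program (7) uses this information to lower the cost of the flagged directions from $d\tau^2$ to the geometric mean of $d\tau^2$ and $\varepsilon^2$. This changes the square root of the effective dimension into a cube root.

## 9 Scope and Limitations

Corollary 1 covers every instance of the model when the stated laws are known. In the sample-only access model of SGZ, Corollary 2 is tight up to logarithms for polynomial-size classes when the training row marginal is covered by anchor columns. By symmetry, the same holds with rows and columns exchanged. If neither marginal is covered and the design is unknown, we show only that the optimal exponent lies between $1-1/(3+4\gamma)$ and $1-1/(5+6\gamma)$.

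The rules are tuned with $\varepsilon$ and the envelope. We have not optimized the dependence on $\kappa$, on $\log|\mathcal F|$, or on the number of unlabeled anchor samples. The guarantees concern mean squared error and do not certify individual predictions.

## 10 Conclusion

When the test marginals are undeclared, bilinear combinatorial extrapolation has minimax risk of order $\varepsilon^2s_3(\varepsilon)$. Under polynomial decay the exponent is $1-1/(5+6\gamma)$, and with only a trace bound it is $4/5$. One error shared by the target routes forces this rate, and penalizing shared dependence on the anchors attains it.
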